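\documentclass[10pt]{article}
\usepackage[a4paper,hmargin=27mm,vmargin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Fw}{F_{\mathrm{weighted}}(2,2,3)}
\newcommand{\T}{\mathcal T_3}
\title{A short proof of an explicit gap for three-point weighted selection\\in planar vector-valued regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We give a short proof of Volkov's bound $\Fw<11/6$ for least-squares
regression from $\R^2$ to $\R^2$ trained on three weighted observations.
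The gap is now explicit: all residual frames obey $\T\le(5/6-1/93)E$, and
$13/8\le\Fw\le113/62$. Euler's formula for the incenter of a triangle gives
one inequality for each independent pair of atoms, and a single average of
these inequalities gives the bound.
\end{abstract}

\section{Problem and result}
Hanneke, Moran, Shlimovich and Yehudayoff~\cite{open,erms} asked how well
least squares can perform when it is trained on a few weighted observations.
For two inputs, two outputs and three observations, Zhang~\cite{zhang} placed
the worst-case ratio in $[13/8,15/8]$ and conjectured that it is $13/8$.
Volkov~\cite{volkov} lowered the upper bound to $11/6-\varepsilon_0$ for an
unspecified $\varepsilon_0>0$. That proof reaches $11/6$ by a polynomial
certificate, excludes equality by a rigidity argument, and obtains a uniform
gap from a seven-atom reduction and compactness. We replace all of these
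steps by one planar inequality and one average, and obtain
$\varepsilon_0=1/93$. The frames, their stars and the passage to regression
come from Zhang, in Volkov's real notation; we reprove what we need about
them. We do not settle Zhang's conjecture.

A dataset $D$ consists of $N\ge1$ observations $(x_i,y_i)\in\R^2\times\R^2$.
Its loss is $L_D(W)=N^{-1}\sum_i\|Wx_i-y_i\|^2$, with minimum $L_D^*$.
A probability vector $c$ selects the matrix $\widehat W_c$ of least Frobenius
norm among those minimizing $\sum_ic_i\|Wx_i-y_i\|^2$. The worst-case ratio is
\[
 \Fw=\sup_D\frac{\inf_{|\supp c|\le3}L_D(\widehat W_c)}{L_D^*},
\]
where $0/0=1$ and $t/0=+\infty$ for $t>0$.

Finitely many atoms $(u_i,w_i)\in\R^2\times\R^2$ with weights $p_i>0$ form a
\emph{residual frame} if
\begin{equation}\label{frame}
 \sum_ip_i=1,\quad\|u_i\|^2=2,\quad
 \sum_ip_iu_iu_i^\top=I_2,\quad\sum_ip_iw_iu_i^\top=0.
\end{equation}
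Its energy is $E=\sum_ip_i\|w_i\|^2$. The pair $i,j$ is \emph{independent} if
$D_{ij}=\det(u_i,u_j)^2$ is positive. Its \emph{interpolator} $G_{ij}$ is then
the matrix sending $u_i$ to $w_i$ and $u_j$ to $w_j$. Let $\T$ be the least
value of $\|G\|_F^2$ on the union of the hulls
\[
 \conv\{G_{ij}:i,j\in S,\ D_{ij}>0\},\qquad |S|\le3.
\]

\begin{theorem}\label{main}
Let $\varepsilon_0=1/93$. For every residual frame,
$\T\le(5/6-\varepsilon_0)E=51E/62$. Moreover,
$13/8\le\Fw\le11/6-\varepsilon_0=113/62$.
\end{theorem}

\section{Planar selection and Euler's formula}
We use two classical tools. The first is linear programming: duality with
complementary slackness, and the fact that a solvable program with three
equations in nonnegative variables has an optimal solution with at most three
nonzero entries. The second is Euler's formula~\cite[\S2.1]{cg}: a triangle
with circumcenter $o$, circumradius $r$, incenter $z$ and inradius $s$
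satisfies
\begin{equation}\label{euler}
 r^2-\|z-o\|^2=2rs.
\end{equation}

For a centered planar distribution with second moment $V$, Zhang~\cite{zhang}
finds a two-point mean of squared norm at most $V/4$. The next lemma does
better as soon as one point is short, however little weight that point has.

\begin{lemma}\label{planar}
Suppose that finitely many points $v_j\in\R^2$ carry probabilities $P_j$ with
$\sum_jP_jv_j=0$, and put $V=\sum_jP_j\|v_j\|^2$. Then some segment
$[v_k,v_l]$, possibly with $k=l$, contains a point $v$ such that
\[
 \|v\|^2\le\frac4{27}\bigl(V+\|v_j\|^2\bigr)\qquad\text{for every }j.
\]
\end{lemma}
\begin{proof}
We may assume that no such segment contains the origin. Minimize
$\sum_j\lambda_j\|v_j\|^2$ subject to $\lambda\ge0$, $\sum_j\lambda_j=1$ and
$\sum_j\lambda_jv_j=0$, and take an optimal solution supported on at most
three points. By our assumption, these are the vertices of a triangle with
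the origin in its interior. Duality gives $o\in\R^2$ and $V_0\in\R$ with
\[
 \|v_j\|^2\ge V_0+2o^\top v_j\qquad\text{for every }j,
\]
and with equality at the three vertices. Averaging against $P$ gives
$V\ge V_0$. Completing the square shows that the triangle has circumcenter
$o$ and circumradius $r=(V_0+\|o\|^2)^{1/2}$, and that $\|v_j-o\|\ge r$ for
every $j$. The origin is inside the circumcircle, so $\alpha=r-\|o\|$ and
$\beta=r+\|o\|$ are positive, and
\begin{equation}\label{empty}
 V\ge\alpha\beta,\qquad \|v_j\|\ge\alpha\quad\text{for every }j.
\end{equation}

Let $z$ and $s$ be the incenter and inradius. Write $0=tz+(1-t)y$, where
$0\le t\le1$ and $y$ lies on a side of the triangle. If the incircle touches
that side at $z'$, then $v=tz'+(1-t)y=t(z'-z)$ lies on the same side and has
norm $ts$. The function $\phi(x)=r^2-\|x-o\|^2$ is concave and is nonnegative
on the triangle. Hence \eqref{euler} gives
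\[
 \alpha\beta=\phi(0)\ge t\phi(z)=2rts=(\alpha+\beta)\|v\|.
\]
The AM--GM inequality for $\alpha,\beta/2,\beta/2$ now yields
\[
 \|v\|^2\le\frac{\alpha\beta^2}{(\alpha+\beta)^3}\,(\alpha\beta+\alpha^2)
 \le\frac4{27}(\alpha\beta+\alpha^2),
\]
and \eqref{empty} completes the proof.
\end{proof}

Passing to a minimizing triangle is also the first step of the planar lemmas
in \cite{zhang,volkov}. Here we use in addition that its circumcircle is
empty, which is the familiar description of Delaunay triangles by linear
programming~\cite{rajan}.

\section{An explicit gap}
Fix a residual frame. For weights $q\ge0$ on its atoms, put
\[
 U(q)=\sum_iq_iu_iu_i^\top,\qquad E(q)=\sum_iq_i\|w_i\|^2,\qquad
 G(q)=\Bigl(\sum_iq_iw_iu_i^\top\Bigr)U(q)^{-1}.
\]
The fit $G(q)$ is defined when $U(q)\succ0$, and is then the unique minimizer
of $\sum_iq_i\|Gu_i-w_i\|^2$. We shall bound
\[
 \tau=\inf\bigl\{\|G(q)\|_F^2:q\ge0,\ |\supp q|\le3,\ U(q)\succ0\bigr\},
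\]
which controls both $\T$ and the regression ratio.

\begin{lemma}\label{fits}
We have $\T\le\tau$. Also $\tau\le\|G\|_F^2$ whenever $G$ is a convex
combination of two interpolators $G_{ik},G_{il}$ with a common index.
\end{lemma}
\begin{proof}
Both claims follow from Jacobi's formula for least squares
(see~\cite{berman}):
\begin{equation}\label{jacobi}
 G(q)=\frac{\sum_{D_{ij}>0}q_iq_jD_{ij}G_{ij}}{\sum_{i,j}q_iq_jD_{ij}}.
\end{equation}
To verify it, let $x\in\R^2$. For an independent pair, Cramer's rule gives
\[
 D_{ij}G_{ij}x=\det(u_i,u_j)\det(x,u_j)\,w_i+\det(u_j,u_i)\det(x,u_i)\,w_j,
\]
and the right side vanishes for a dependent pair. Since
$\sum_jq_j\det(u_i,u_j)\det(x,u_j)=u_i^\top\adj U(q)\,x$, the numerator of
\eqref{jacobi}, summed over ordered pairs, is
$2(\sum_iq_iw_iu_i^\top)\adj U(q)$. Likewise the denominator is $2\det U(q)$.

By \eqref{jacobi}, $G(q)$ lies in the hull belonging to $S=\supp q$, so
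$\T\le\tau$. Now let $G=\sum_j\lambda_jG_{ij}$ be a convex combination over
$j\in\{k,l\}$. Give weight $1$ to $i$ and weight $t\lambda_j/D_{ij}$ to each
such $j$. In \eqref{jacobi} the pair $i,j$ has coefficient $t\lambda_j$, while
the pair $k,l$ has coefficient $O(t^2)$. These fits therefore tend to $G$ as
$t\downarrow0$.
\end{proof}

The idea of the next proof is to choose at most three atoms with
$U(q)=I_2$ and $E(q)\le E$. If their own fit is large, then one of their pairs
supplies a short point for Lemma~\ref{planar}.

\begin{proposition}\label{gap}
For every residual frame, $\tau\le51E/62$.
\end{proposition}
\begin{proof}
For each $i$ choose a unit vector $n_i\perp u_i$, and expand
$u_j=c_{ij}u_i+b_{ij}n_i$. Thus $c_{ij}=u_i^\top u_j/2$ and
$b_{ij}=n_i^\top u_j$, and the pair is independent exactly when $b_{ij}\ne0$.
In that case
\begin{equation}\label{star}
 G_{ij}=\tfrac12w_iu_i^\top+\xi_{ij}n_i^\top,\qquad
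 \xi_{ij}=\frac{w_j-c_{ij}w_i}{b_{ij}},
\end{equation}
as one sees by applying both sides to $u_i$ and $u_j$. The points $\xi_{ij}$
form the \emph{star} of $i$.

Call $q\ge0$ \emph{tight} if $U(q)=I_2$. A tight $q$ has sum one, by taking
traces, and satisfies
\[
 \sum_jq_jb_{ij}^2=1,\qquad\sum_jq_jb_{ij}c_{ij}=0,\qquad
 \sum_jq_jc_{ij}^2=\tfrac12,\qquad\sum_jq_jw_ju_j^\top=G(q).
\]
So the numbers $q_jb_{ij}^2$ are probabilities on the star of $i$, with moments
\begin{align}
 \sum_{j:\,b_{ij}\ne0}q_jb_{ij}^2\,\xi_{ij}
 &=\sum_jq_jb_{ij}(w_j-c_{ij}w_i)=G(q)n_i,\label{first}\\
 \sum_{j:\,b_{ij}\ne0}q_jb_{ij}^2\|\xi_{ij}\|^2
 &\le\sum_jq_j\|w_j-c_{ij}w_i\|^2
 =E(q)+\tfrac12\|w_i\|^2-w_i^\top G(q)u_i.\label{second}
\end{align}

First take $q=p$, for which $G(p)=0$. The star of $i$ is then centered and has
second moment at most $E+\|w_i\|^2/2$. Let $v$ be the point that
Lemma~\ref{planar} provides for it. By \eqref{star}, the matrix
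$\tfrac12w_iu_i^\top+vn_i^\top$ is a convex combination of two interpolators
$G_{ik},G_{il}$. Its squared norm is $\tfrac12\|w_i\|^2+\|v\|^2$, because
$n_i\perp u_i$. Lemma~\ref{fits} therefore gives, for every independent pair
$i,j$,
\begin{equation}\label{pair}
 \tau\le\tfrac12\|w_i\|^2
 +\frac4{27}\Bigl(E+\tfrac12\|w_i\|^2+\|\xi_{ij}\|^2\Bigr).
\end{equation}

Next let $q$ minimize $E(q)$ among tight weights. Tightness consists of three
linear equations, so we may take $|\supp q|\le3$. Then $E(q)\le E$ and
$\|G(q)\|_F^2\ge\tau$. Multiply \eqref{second} by $q_i$ and sum over $i$.
Since $\sum_iq_iw_i^\top G(q)u_i=\|G(q)\|_F^2$, we get
\[
 \sum_{i,j:\,b_{ij}\ne0}q_iq_jb_{ij}^2\|\xi_{ij}\|^2
 \le\tfrac32E(q)-\|G(q)\|_F^2\le\tfrac32E-\tau.
\]
Now average \eqref{pair} with the probabilities $q_iq_jb_{ij}^2$. The index
$i$ has marginal $q$, so $\|w_i\|^2$ has mean $E(q)\le E$. Hence
\[
 \tau\le\frac E2+\frac4{27}(3E-\tau),
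\]
which rearranges to $\tau\le51E/62$.
\end{proof}

Together with Lemma~\ref{fits}, this proves the frame inequality in
Theorem~\ref{main}. The probabilities $q_iq_jb_{ij}^2=q_iq_jD_{ij}/2$ used in
the last step are those of volume sampling, whose use for least squares is
developed by Derezi\'nski and Warmuth~\cite{dw}.

\section{Back to regression}
The remaining steps follow \cite{zhang,volkov}. Given $D$, take a minimizer
$W^\circ$ of $L_D$, and put $\rho_i=y_i-W^\circ x_i$ and
$K=\sum_ix_ix_i^\top$. Optimality means that $\sum_i\rho_ix_i^\top=0$, so
\[
 L_D(W)=L_D^*+\|\Theta\|_F^2/N,\qquad\Theta=(W-W^\circ)K^{1/2}.
\]

If $K$ is invertible, the observations with $x_i\ne0$ define
\[
 p_i=\tfrac12\|K^{-1/2}x_i\|^2,\qquad
 u_i=\frac{K^{-1/2}x_i}{\sqrt{p_i}},\qquad w_i=\frac{\rho_i}{\sqrt{p_i}}.
\]
These satisfy \eqref{frame}, and $E\le\sum_i\|\rho_i\|^2=NL_D^*$. We have
$Wx_i-y_i=\sqrt{p_i}\,(\Theta u_i-w_i)$. Thus, whenever $U(q)\succ0$, the
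objective with weights $c_i\propto q_i/p_i$ has the unique minimizer
$\Theta=G(q)$. By Proposition~\ref{gap},
\[
 \inf_{|\supp c|\le3}L_D(\widehat W_c)\le L_D^*+\frac\tau N
 \le\frac{113}{62}L_D^*.
\]
In particular, if $L_D^*=0$ the infimum vanishes and the ratio is one.

If $K$ has rank one, the matrices $\rho_ix_i^\top$ with $x_i\ne0$ lie in a
two-dimensional space and sum to zero. Carath\'eodory's theorem gives a
probability vector $c$ on at most three of these indices with
$\sum_ic_i\rho_ix_i^\top=0$. The selected objective is then a constant plus
$\sum_ic_i\|(W-W^\circ)x_i\|^2$. All its minimizers agree with $W^\circ$ on
the input line, so the ratio is one. If $K=0$, then $L_D$ is constant and the
ratio is again one. Hence $\Fw\le113/62$.

The lower bound is Zhang's example~\cite{zhang}, rescaled. Let $h_1,h_2,h_3$
be the vertices of an equilateral triangle with center $0$, circumradius $2$
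and inradius $1$. Let $\|a\|^2=5$, and take the six observations
$(e_k,a+h_j)$, where $e_1,e_2$ is the standard basis. Then
\[
 L_D(W)=4+\tfrac12\bigl(\|We_1-a\|^2+\|We_2-a\|^2\bigr).
\]
The column $\widehat W_ce_k$ is a convex combination of the labels selected
at $e_k$, and is zero if there are none. So $\|\widehat W_ce_k-a\|^2$ is at
least $5,4,1,0$ when $0,1,2,3$ labels are selected there. With at most three
labels in total, the two terms sum to at least $5$. The ratio is therefore at
least $(4+5/2)/4=13/8$, and Theorem~\ref{main} is proved.

\section*{Use of AI}
This proof was found and written by Claude, an AI model made by Anthropic.
It has not been formally verified.

\end{document}
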